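# Minimum Width for Deep, Narrow MLPs with Arbitrary Continuous Activations: A Linking Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks of width $n+m$ approximate every continuous map from $\mathbb R^n$ to $\mathbb R^m$ uniformly on compact sets. Hwang introduced a geometric invariant $w(n,m)\le n+m$ and showed that it bounds the minimum width from below for every increasing activation function. A non-monotone activation can fold the hidden space, and can sometimes go below $w(n,m)$. We prove that, for every $m$, there is an infinite arithmetic progression of input dimensions $n$ in which **every continuous activation requires width at least $n+m$**. The bound holds even if each neuron has its own activation and arbitrary diffeomorphisms are inserted between the layers. In these dimensions the minimum width is exactly $n+m$ for ReLU, Leaky-ReLU, GELU, SiLU and Mish. The proof factors activations into maps with at most one decreasing branch. A linked target function then forces one of the factors to descend, ascend and descend again.

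## 1. Introduction

A class of neural networks has the *universal approximation property* (UAP) if it approximates every continuous map uniformly on compact sets. For wide, shallow Multi-Layer Perceptrons (MLPs), every continuous nonpolynomial activation has this property (Leshno et al., 1993). For *deep, narrow MLPs*, the basic quantity is the *minimum width* $w_{\min}(n,m,\sigma)$ at which the UAP holds with $n$ inputs, $m$ outputs and activation $\sigma$.

Hanin and Sellke (2017) proved that width $n+m$ suffices for ReLU. Kidger and Lyons (2020) obtained $n+m+1$ for a large class of activations. Hwang (2023) identified the minimum width for Leaky-ReLU with a geometric invariant $w(n,m)$. Under a mild differentiability condition, he proved
$$w_{\min}(n,m,\sigma)\le w(n,m)+\alpha(\sigma),\qquad 0\le\alpha(\sigma)\le 2 .$$
For increasing $\sigma$, he also proved $w_{\min}(n,m,\sigma)\ge w(n,m)$, and he computed $w(2,2)=4$. Chu and Weinkove (2026) extended this computation: monotone activations need width $n+\min(n,m)$ when $n\in\{2,3,4,7,8\}$.

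These lower bounds rest on the fact that the hidden layers are limits of injective maps. Those of Johnson (2019), Kim et al. (2024) and Ren and Lim (2026) also assume monotonicity. The assumption fails for GELU, SiLU and the sine, and it cannot simply be dropped. Cai (2023) constructed a continuous activation with $w_{\min}(1,m,\sigma)=m$, whereas $w(1,1)=2$ and $w(1,2)=3$. To our knowledge, the best lower bound in the literature that covers all continuous activations is Cai's $\max(n,m)$. Table 1 collects these results.

We ask how far Hwang's upper bound can be lowered by choosing the activation well. Let $\rho$ be the Radon–Hurwitz function, and suppose that
$$n \text{ is odd},\qquad n>14m,\qquad m\le\rho\Big(\frac{n+1}{2}\Big). \tag{1}$$
We show that then $w(n,m)=n+m$, and that no continuous activation goes below this value. Condition (1) holds whenever $n>14m$ and $2^{\lceil m/2\rceil+1}$ divides $n+1$. For example, it holds for $m=2$ and $n=31,35,39,\dots$, and for $m=10$ and $n=191,255,319,\dots$.

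The contributions are the following.

- Under (1), we construct one target function with values in the unit ball that no MLP of width $n+m-1$ with continuous activations approximates with error less than $1/6$.
- We deduce the exact minimum width $n+m$ in these dimensions for common non-monotone activations.
- We give an obstruction that allows the hidden layers to identify points. It is a triple cup product, which we compute with Steenrod squares.

Two ingredients are borrowed. Counting pairs of identified points modulo two goes back to van Kampen (1933), and Chu and Weinkove (2026) use such a count for monotone networks. Our factorization of activations uses the crimping operation of one-dimensional paper folding (Arkin et al., 2004).

**Table 1.** Minimum width for uniform approximation.

| Reference | Dimensions | Activation | Bound |
|---|---|---|---|
| Hanin and Sellke (2017) | all | ReLU | $n+1\le w_{\min}\le n+m$ |
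| Kidger and Lyons (2020) | all | nonpolynomial† | $w_{\min}\le n+m+1$ |
| Cai (2023) | all | arbitrary | $w_{\min}\ge\max(n,m)$ |
| Hwang (2023) | all | increasing† | $w\le w_{\min}\le w+\alpha(\sigma)$ |
| Kim et al. (2024) | $n<m\le 2n$ | continuous, monotone | $w_{\min}\ge m+1$ |
| Chu and Weinkove (2026) | $n\in\{2,3,4,7,8\}$ | continuous, monotone | $w_{\min}\ge n+\min(n,m)$ |
| **Theorem 3** | (1) | **any continuous** | $w_{\min}\ge n+m$ |
| **Corollary 8** | (1) | ReLU, Leaky-ReLU, GELU, SiLU, Mish | $w_{\min}=n+m$ |

† Continuous, and $C^1$ near some point at which the derivative is nonzero.

### 1.1 Organization

Section 2 fixes notation and records the topological facts we use. In Section 3, Subsection 3.1 states the theorem, Subsection 3.2 decomposes networks into elementary steps, and Subsection 3.3 builds the target. Subsection 3.4 proves the lower bound, and Subsection 3.5 derives exact widths. Section 4 concludes. The four lemmas are proved in Appendix A.

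## 2. Notation and Definition

- $|\cdot|$ is the Euclidean norm. $D^m_r$ is the closed ball of radius $r$ in $\mathbb R^m$, and $S^{m-1}$ is the unit sphere.
- $p_{l,m}:\mathbb R^l\to\mathbb R^m$ keeps the first $m$ coordinates, and $q_{n,l}:\mathbb R^n\to\mathbb R^l$ appends zeros.
- If $s$ is an odd multiple of $2^{4a+c}$ with $0\le c\le3$, then $\rho(s)=8a+2^c$.
- Homology, cohomology, degrees and linking numbers are taken modulo two.
- $[M]$ is the fundamental class of a closed manifold $M$. In particular, $[S^0]$ is the sum of the two points.
- For $c\in H^i(Y\times Y')$ and $z\in H_j(Y')$, the slant product is $c/z\in H^{i-j}(Y)$.

### 2.1 Deep, Narrow MLP

Let $\mathcal N^\sigma_{n,m,l}$ be the set of MLPs from $\mathbb R^n$ to $\mathbb R^m$ with activation $\sigma$, any depth, and at most $l$ neurons in each hidden layer. We work with a larger class.

**Definition 1.** For $l\ge\max(n,m)$, let $\mathcal G_{n,m,l}$ be the set of maps
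$$F=p_{l,m}\circ\Psi_N\circ\dots\circ\Psi_1\circ q_{n,l}, \tag{2}$$
where each $\Psi_j$ is either a smooth diffeomorphism of $\mathbb R^l$ or a map $x\mapsto(\sigma_1(x_1),\dots,\sigma_l(x_l))$ with continuous $\sigma_i$. The functions $\sigma_i$ may depend on $j$.

For continuous $\sigma$, every member of $\mathcal N^\sigma_{n,m,l}$ is a locally uniform limit of members of $\mathcal G_{n,m,l}$. To see this, pad the weight matrices to size $l\times l$ and perturb them to be invertible.

### 2.2 Elementary Steps

**Definition 2.** A continuous function $c:\mathbb R\to\mathbb R$ is *simple* if there are no $t_1<t_2<t_3<t_4$ with
$$c(t_1)>c(t_2),\qquad c(t_2)<c(t_3),\qquad c(t_3)>c(t_4). \tag{3}$$
A *simple step* is a map $x\mapsto(x_1,\dots,x_{l-1},c(x_l))$ with $c$ simple. An *elementary step* is a simple step or an orientation-preserving diffeomorphism of $\mathbb R^l$.

Monotone functions are simple. So is any function that increases, then decreases, and then increases.

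### 2.3 Topological Tools

We use the following standard facts; see Milnor and Stasheff (1974) and Husemoller (1994).

**(T1) Odd maps.** Let $Z$ be a closed $(l-1)$-manifold with a free involution $T$. A map $g$ is *odd* if $g\circ T=-g$. For odd maps $g,g':Z\to\mathbb R^l\setminus\{0\}$, choose an odd homotopy between them in $\mathbb R^l$ that is transverse to $0$. Let $d(g,g')$ be the number of $T$-orbits of its zeros, modulo two.

This is a relative Euler number, so it does not depend on the homotopy. It satisfies $d(g,g'')=d(g,g')+d(g',g'')$. Likewise, the parity of the number of zero orbits of a transverse odd map $Z\to\mathbb R^{l-1}$ does not depend on the map.

**(T2) Thom and Wu formulas.** Let $A$ be a closed submanifold of Euclidean space. Let $U$ be the Thom class of its normal bundle and $\bar w=\sum_r\bar w_r$ the total Stiefel–Whitney class of that bundle. Then
$$\mathrm{Sq}^rU=\bar w_rU,\qquad \langle \mathrm{Sq}(a)\,\bar w,[A]\rangle=\langle a,[A]\rangle\quad\text{for all }a\in H^*(A).$$

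**(T3) Stable range.** On a $d$-manifold, every stable class of real vector bundles has a representative of each rank $r\ge d$. A bundle of such a rank has $r-d$ independent sections. Stably isomorphic bundles of the same rank $r>d$ are isomorphic.

**(T4) Hurwitz–Radon theorem.** If $m\le\rho(s)$, there are $s\times s$ matrices $L_1=I,L_2,\dots,L_m$ such that $L_1v,\dots,L_mv$ are orthonormal for every unit vector $v$.

## 3. Main Theorem

### 3.1 Problem Formulation

The minimum width $w_{\min}(n,m,\sigma)$ is the least $l$ for which $\mathcal N^\sigma_{n,m,l}$ has the UAP, and is $\infty$ if there is none. Hwang's invariant $w(n,m)$ is the least $l$ such that every continuous map $[0,1]^n\to\mathbb R^m$ is a uniform limit of maps $p_{l,m}\circ G$, where $G:[0,1]^n\to\mathbb R^l$ is a smooth embedding. We seek a lower bound on $w_{\min}$ that does not depend on $\sigma$.

**Theorem 3.** Suppose that $n,m\ge1$ satisfy (1). There is a continuous map $f_*:[0,1]^n\to D^m_1$ such that
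$$\sup_{x\in[0,1]^n}|F(x)-f_*(x)|\ge\frac16\qquad\text{for every }F\in\mathcal G_{n,m,n+m-1}.$$
In particular, $w_{\min}(n,m,\sigma)\ge n+m$ for every continuous $\sigma:\mathbb R\to\mathbb R$.

From now on, we write
$$n=2h+1,\qquad l=n+m-1=2h+m .$$
Thus $h\ge7m$ and $m\le\rho(h+1)$. Let $k$ be the power of two with $m<k\le2m$, and put $b=m+k$.

### 3.2 Activation Functions to Elementary Steps

The first lemma removes the dependence on the activation.

**Lemma 4.** On a compact set, every $F\in\mathcal G_{n,m,l}$ is a uniform limit of maps of the form (2) in which every $\Psi_j$ is an elementary step.

The proof is in Appendix A.1.

### 3.3 Construction of the Target Function

The target is built around a manifold that links its own push-off.

**Lemma 5.** There are a closed connected $h$-dimensional submanifold $A\subset\mathbb R^n$ with normal bundle $\nu$, closed submanifolds $Q_1,Q_2,Q_3\subset A$, and a closed submanifold $\Phi\subset Q_2\setminus Q_3$ with the following properties.

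1. Each $Q_i$ has $m$ independent normal vector fields in $A$.
2. The Stiefel–Whitney classes of $\nu$ satisfy $\bar w_{h+1-m}=0$ and
$$\bar w_m\cap[A]=[Q_3],\quad \bar w_b\cap[A]=[\Phi],\quad \bar w_m\cap[Q_2]=[\Phi],\quad \langle\bar w_b,[Q_1]\rangle=1 .$$
The third equality holds in $H_*(Q_2)$.
3. The bundle $\nu$ has orthonormal sections $\phi_1,\dots,\phi_m$, and $A$ has odd linking number with its push-off along $\phi_1$. Over $Q_2\cup Q_3$, there is a further unit section $\phi_0$ orthogonal to them.

The proof is in Appendix A.2.

After scaling, identify $\{v\in\nu:|v|\le5\}$ with a tubular neighborhood of $A$. Let $K$ be a cube containing this neighborhood in its interior. Define
$$E=K\setminus\{v\in\nu:|v|<1\},\qquad P_4=A,\qquad P_i=\{v\in\nu|_{Q_i}:|v|=5-i\}\quad(i=1,2,3).$$
The four manifolds $P_i$ are disjoint. For $i\le3$, $P_i$ lies in $E$ and is an $S^h$-bundle over $Q_i$.

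We thicken each $P_i$ in $m$ directions. For $i\le3$, Lemma 5(1) gives an embedding
$$e_i:P_i\times D^m_2\to\{v\in\nu:|v|=5-i\},\qquad e_i(p,0)=p .$$
We take $e_3$ thin enough that its image has no point over $\Phi$. For $i=4$, we put
$$e_4:A\times D^m_3\to\nu,\qquad e_4(a,y)=\tfrac14\sum_{j=1}^m y_j\phi_j(a).$$
The four images are disjoint, and the image of $e_4$ misses $E$.

Let $\xi\subset\nu$ be the orthogonal complement of $\phi_1,\dots,\phi_m$, with unit disc bundle $D(\xi)$. Define two cylinders:
$$\Gamma_3=\{r\phi_0(a):a\in Q_3,\ 0\le r\le2\},\qquad \Gamma_2=\{r\phi_0(a):a\in\Phi,\ 0\le r\le3\}.$$
The set $D(\xi)\cup\Gamma_2\cup\Gamma_3$ meets the image of $e_i$ only in $P_i$. We can therefore prescribe
$$f(e_i(p,y))=y\quad(1\le i\le4),\qquad f=0\ \text{ on }D(\xi)\cup\Gamma_2\cup\Gamma_3 .$$
By the Tietze theorem, extend $f$ first over $E$ with $|f|\le2$, and then over $K$ with $|f|\le3$. The map $f_*$ of Theorem 3 is $f/3$, with $K$ rescaled to the unit cube.

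A good approximation of $f$ must separate every pair in
$$X=\{(x,x')\in K\times K:|f(x)-f(x')|\ge1\}.$$
We use two families of such pairs. The first is the $(l-1)$-manifold $Z=A\times A\times S^{m-1}$, embedded in $X$ by
$$(a,a',y)\mapsto\big(e_4(a,-y),\,e_4(a',y)\big).$$
Exchanging the two points gives the free involution $T(a,a',y)=(a',a,-y)$.

The second family consists of chains of four points. Put
$$W=P_1\times P_2\times P_3\times P_4\times(S^{m-1})^3 .$$
A point $(p_1,\dots,p_4,y_2,y_3,y_4)$ of $W$ determines $x_1=p_1$ and $x_i=e_i(p_i,(i-1)y_i)$ for $i=2,3,4$. Since $|f(x_i)|=i-1$, we obtain three maps
$$\pi_i=(x_i,x_{i+1}):W\to X,\qquad i=1,2,3 .$$

### 3.4 Lower Bound for All Continuous Activations

Suppose that $F$ has the form (2) with elementary steps, and that $\sup_K|F-f|<1/2$. Put
$$G_j=\Psi_j\circ\dots\circ\Psi_1\circ q_{n,l},\qquad g_j(x,x')=G_j(x')-G_j(x).$$
The map $F$ separates every pair in $X$. Hence no $g_j$ vanishes on $X$.

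If $\Psi_j$ is a simple step, then $g_{j-1}=(u,s)$ and $g_j=(u,t)$ with the same map $u:X\to\mathbb R^{l-1}$. Neither $s$ nor $t$ vanishes where $u=0$. Let $\iota$ generate $H^{l-1}(\mathbb R^l\setminus\{0\})$. We define the *descent class* and the *ascent class* of the step by
$$\omega^-=\big(u,\min(s,-t)\big)^*\iota,\qquad \omega^+=\big(u,\min(s,t)\big)^*\iota .$$
These classes count pairs that lie on a common line parallel to the last axis. The step reverses the order of the pairs counted by $\omega^-$ and preserves the order of those counted by $\omega^+$.

The self-linking of $A$ forces some step to have both classes nonzero.

**Lemma 6.** For some simple step of $F$, we have $\langle\omega^-,[Z]\rangle=\langle\omega^+,[Z]\rangle=1$.

The next lemma concerns the target alone. Call a class in $H^{l-1}(X)$ *cospherical* if it is the pullback of $\iota$ under a map $X\to\mathbb R^l\setminus\{0\}$.

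**Lemma 7.** If $\omega_1,\omega_2,\omega_3$ are cospherical and $\langle\omega_i,[Z]\rangle=1$ for each $i$, then
$$\big\langle\pi_1^*\omega_1\cup\pi_2^*\omega_2\cup\pi_3^*\omega_3,\ [W]\big\rangle=1 .$$

The proofs are in Appendices A.3 and A.4.

**Proof of Theorem 3.** It suffices to rule out $F\in\mathcal G_{n,m,l}$ with $\sup_K|F-f|<1/2$. By Lemma 4, we may assume that such an $F$ consists of elementary steps. Take the step $\Psi_j$ given by Lemma 6, and let $c$ be its simple function. Lemma 7 gives
$$\pi_1^*\omega^-\cup\pi_2^*\omega^+\cup\pi_3^*\omega^-\ne0. \tag{4}$$

The sets $C^\pm=\{u=0,\ s>0,\ \pm t>0\}$ are closed in $X$, because $s$ and $t$ do not vanish on $\{u=0\}$. Outside $C^\pm$, the map defining $\omega^\pm$ avoids the nonnegative last half-axis, whose complement is contractible. Thus $\omega^\pm$ vanishes on $X\setminus C^\pm$.

If three classes vanish respectively on three open sets that cover a space, then their cup product is zero. By (4), there is therefore a point of $W$ with
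$$(x_1,x_2)\in C^-,\qquad(x_2,x_3)\in C^+,\qquad(x_3,x_4)\in C^- .$$
Let $t_i$ be the last coordinate of $G_{j-1}(x_i)$. These three conditions say that $t_1<t_2<t_3<t_4$ and that (3) holds. This contradicts the simplicity of $c$. ∎

### 3.5 Exact Minimum Widths

**Corollary 8.** Under (1), we have $w(n,m)=n+m$. Moreover,
$$w_{\min}(n,m,\sigma)=n+m$$
for Leaky-ReLU, and for every continuous $\sigma$ such that $\sigma(rt)/r\to\mathrm{ReLU}(t)$ locally uniformly as $r\to\infty$. The latter class includes ReLU, Softplus, ELU, GELU, SiLU and Mish.

**Proof.** Hwang (2023) proved $w_{\min}(n,m,\text{Leaky-ReLU})=w(n,m)\le n+m$. For the other activations, rescaling approximates any ReLU network at the same width, so Hanin and Sellke (2017) give the upper bound $n+m$. Theorem 3 gives all the lower bounds. ∎

In particular, under (1), no continuous activation allows Hwang's constant $\alpha(\sigma)$ to be replaced by a negative number.

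**Remark 9.** Theorem 3 needs the activations to be continuous: Cai (2023) attains width $\max(n,m,2)$ using ReLU and the floor function.

It also needs each activation to read only one coordinate. Suppose that we allow one map that overwrites a coordinate by an arbitrary function of all coordinates. For smooth $g:\mathbb R^n\to\mathbb R^m$, a shear of $\mathbb R^{n+m-1}$ produces $(x,g_1(x),\dots,g_{m-1}(x))$. Overwriting $x_n$ by $g_m(x)$ then computes $g$ at width $n+m-1$. Hwang's upper bound rests on approximating *invertible* single-coordinate transformations without extra width. Theorem 3 shows that, in these dimensions, no continuous activation does the same for the non-invertible ones.

## 4. Conclusion

For every output dimension, the bound $n+m$ is optimal over all continuous activations along an arithmetic progression of input dimensions. In these dimensions, Hwang's inequality $w_{\min}(n,m,\sigma)\ge w(n,m)$ holds without monotonicity.

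We have not treated all large $n$. The Radon–Hurwitz condition enters only through the odd self-linking in Lemma 5, and the modulus it requires grows like $2^{m/2}$. It would be interesting to know whether, for fixed $m$, the conclusion of Theorem 3 holds for every sufficiently large $n$.

## Appendix A. Proofs

### A.1 Proof of Lemma 4

An orientation-reversing diffeomorphism is the composition of an orientation-preserving one and the simple step with $c(t)=-t$. Thus coordinates can be permuted by elementary steps. It remains to approximate a continuous function on a compact interval by compositions of simple functions.

Approximate it by a piecewise linear function $\psi:\mathbb R\to\mathbb R$ with finitely many pieces, no zero slope, and slope $1$ near $\pm\infty$. The map $t\mapsto\int_0^t|\psi'|$ is an increasing homeomorphism, hence simple. After factoring it out, we may assume that all slopes are $\pm1$.

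We argue by induction on the number of turning points, which is even. If there are none, $\psi$ is simple. Otherwise, let $[a,a+d]$ be a shortest interval between consecutive turning points. Define
$$c(t)=\begin{cases}t,&t\le a,\\ 2a-t,&a\le t\le a+d,\\ t-2d,&t\ge a+d.\end{cases}$$
This function is simple. The two neighboring intervals of monotonicity of $\psi$ have length at least $d$, so
$$\psi(a-r)=\psi(a+r)=\psi(a+2d-r)\qquad(0\le r\le d).$$
Consequently $\psi=\psi_1\circ c$, where $\psi_1(t)=\psi(t)$ for $t\le a$ and $\psi_1(t)=\psi(t+2d)$ for $t\ge a-d$. The function $\psi_1$ is of the same type as $\psi$ and has two fewer turning points. ∎

### A.2 Proof of Lemma 5

Let $B=\mathbb{RP}^k\times\mathbb{RP}^m$, which has dimension $b$. Let $\gamma_1,\gamma_2$ be the tautological line bundles of its factors, with first Stiefel–Whitney classes $\tau_1,\tau_2$. Put $\eta=k\gamma_1\oplus m\gamma_2$, a bundle of rank $b$.

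Since $h\ge7m$ and $b\le3m$, we have $h-b\ge b+m$. By (T3), there is a bundle $\zeta$ of rank $h-b$ such that $TB\oplus\eta\oplus\zeta$ is stably trivial, and $\zeta$ has $m$ independent sections. Let
$$\kappa:A=S(\zeta\oplus\mathbb R)\to B$$
be the unit sphere bundle. It is a closed connected $h$-manifold, so it embeds in $\mathbb R^{2h+1}$ by Whitney's theorem.

The normal bundle $\nu$ has rank $h+1$ and is stably isomorphic to $\kappa^*\eta$. By (T3),
$$\nu\cong\kappa^*\eta\oplus\mathbb R^{h+1-b}. \tag{5}$$
As $k$ is a power of two, $\bar w=\kappa^*\big((1+\tau_1^k)(1+\tau_2)^m\big)$. Since $k>m$, this gives
$$\bar w_m=\kappa^*\tau_2^m,\qquad\bar w_b=\kappa^*(\tau_1^k\tau_2^m),\qquad\bar w_r=0\quad(r>b).$$

Let $Q_1$ be the section of $\kappa$ given by the summand $\mathbb R$, and put
$$Q_2=\kappa^{-1}(\mathrm{pt}\times\mathbb{RP}^m),\qquad Q_3=\kappa^{-1}(\mathbb{RP}^k\times\mathrm{pt}).$$
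Let $\Phi$ be a fiber of $\kappa$ in $Q_2\setminus Q_3$. The normal bundles of $Q_1,Q_2,Q_3$ in $A$ are $\zeta$, $\mathbb R^k$ and $\mathbb R^m$. This proves property 1. The classes $\tau_2^m$ and $\tau_1^k\tau_2^m$ are Poincaré dual to points of $\mathbb{RP}^m$ and $B$, and $h+1-m>b$. This proves property 2.

By (5), $\nu$ has orthonormal sections $\phi_0,\dots,\phi_m$. If the linking number along $\phi_1$ is odd, we are done. Otherwise, take an $h$-disc $\Delta\subset A\setminus(Q_2\cup Q_3)$, and trivialize $\nu|_\Delta$ so that $\phi_1,\dots,\phi_m$ are constant. Choose a smooth map $v:\Delta\to S^h$ that is constant near $\partial\Delta$ and has degree one relative to the boundary.

With the matrices of (T4), replace $\phi_j$ on $\Delta$ by $RL_jv$ for $1\le j\le m$. Here $R$ is a fixed orthogonal matrix chosen so that the old and new frames agree near $\partial\Delta$. In $H_h(\mathbb R^n\setminus A)$, the new push-off along $\phi_1$ differs from the old one by a normal sphere. The linking number is now odd. Nothing has changed over $Q_2\cup Q_3$, so property 3 holds. ∎

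### A.3 Proof of Lemma 6

Restrict the maps $g_j$ to $Z$, where they are odd.

**Step 1: changing one coordinate.** Let $(u,s)$ and $(u,t)$ be any odd maps $Z\to\mathbb R^l\setminus\{0\}$. After a small odd perturbation, they are smooth and $u$ is transverse to $0$. Let $N^\pm$ be the number of zeros of $u$ with $s>0$ and $\pm t>0$. Counting preimages of the positive last half-axis shows that $N^\pm$ is the degree of $(u,\min(s,\pm t))$, modulo two.

Each zero orbit of $u$ has exactly one point with $s>0$, so there are $N^++N^-$ such orbits. This number is even by (T1), because the odd map $(a,a',y)\mapsto(y,0)\in\mathbb R^{l-1}$ has no zero.

The linear homotopy from $(u,s)$ to $(u,t)$ has one transverse zero for each zero of $u$ with $st<0$. Therefore
$$d\big((u,s),(u,t)\big)\equiv N^-\equiv N^+\pmod 2. \tag{6}$$

**Step 2: the total change.** On $Z$, put
$$\delta(a,a',y)=e_4(a',y)-e_4(a,-y)\in\mathbb R^n\setminus\{0\},\qquad u_0=(\delta_1,\dots,\delta_{n-1},y_2,\dots,y_m).$$
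All homotopies in this step are odd and nowhere zero.

The map $(u_0,\delta_n)$ is homotopic to $g_0=(\delta,0)$. To see this, scale $y_2,\dots,y_m$ to zero and then follow a path of linear injections $\mathbb R^n\to\mathbb R^l$. Such a path exists when $l>n$, and when $l=n$ the two maps are already equal.

In the same way, $(u_0,y_1)$ is homotopic to $(y,0)$. The first $m$ coordinates of $g_N$ are within distance $1$ of $2y$, so $g_N$ is linearly homotopic to $(y,0)$. Hence
$$d(g_0,g_N)=d\big((u_0,\delta_n),(u_0,y_1)\big).$$

Apply (6), perturbing $\delta$ slightly if necessary. The points counted by $N^-$ have $y=y_*:=(-1,0,\dots,0)$, with $\delta$ on the positive last half-axis. Their number is the degree of
$$\delta(\cdot,\cdot,y_*):A\times A\to\mathbb R^n\setminus\{0\}.$$
This is the linking number of the push-offs of $A$ along $\phi_1$ and $-\phi_1$. It is odd by Lemma 5(3). Thus $d(g_0,g_N)=1$.

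**Step 3: locating the step.** An orientation-preserving diffeomorphism of $\mathbb R^l$ is isotopic to the identity, so it contributes $d(g_{j-1},g_j)=0$. By additivity, some simple step has $d(g_{j-1},g_j)=1$. For this step, (6) gives $\langle\omega^-,[Z]\rangle=\langle\omega^+,[Z]\rangle=1$. ∎

### A.4 Proof of Lemma 7

Let $\omega$ be any cospherical class with $\langle\omega,[Z]\rangle=1$. For $1\le i,j\le4$, pull $\omega$ back along
$$P_i\times P_j\times S^{m-1}\to X,\qquad(p,p',y)\mapsto\big(p,e_j(p',y)\big), \tag{7}$$
and take the slant product with $[S^{m-1}]$. We denote the result by $\hat\omega\in H^{2h}(P_i\times P_j)$.

**Step 1: two extensions of $\hat\omega$.** For $0\le r\le1$, the pairs $\big(e_i(p,-ry),e_j(p',(1-r)y)\big)$ lie in $X$. They deform (7) to $(e_i(p,-y),p')$, which lies in $X$ for every $p'\in f^{-1}(0)$. Thus, for fixed $i$, the four classes $\hat\omega$ are restrictions of a single class on $P_i\times f^{-1}(0)$. In particular:

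> (∗) For $z\in H_*(P_j)$, the class $\hat\omega/z\in H^*(P_i)$ depends only on the image of $z$ in $H_*(f^{-1}(0))$, and not on $j$.

For $j=4$, we can instead deform (7) to $(p,e_4(p',3y))$. This pair lies in $X$ for every $p\in E\cup D(\xi)$, since $|f|\le2$ there. Thus the classes on $P_i\times A$ are restrictions of a single class on $(E\cup D(\xi))\times A$, which we also call $\hat\omega$.

Positive Steenrod squares vanish on spheres. Hence they annihilate $\omega$ and commute with the slant product by $[S^{m-1}]$. It follows that
$$\mathrm{Sq}(\hat\omega)=\hat\omega. \tag{8}$$

**Step 2: the linking class.** Since $K$ is contractible, the coboundary $H^h(E)\to H^{h+1}(K,E)$ is an isomorphism. The latter group is generated by the Thom class $U$ of $\nu$. So $H^h(E)$ has a unique nonzero element $\lambda$, and its coboundary is $U$.

By (T2), the coboundary of $\mathrm{Sq}^r\lambda$ is $\bar w_rU$. Equivalently, integrating $\mathrm{Sq}^r\lambda$ along the fibers of the normal sphere bundle gives $\bar w_r$. For the bundle projections $\varpi:P_i\to Q_i$ with $i\le3$, this yields
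$$\varpi_*\big(\mathrm{Sq}^r\lambda\cap[P_i]\big)=\bar w_r\cap[Q_i]. \tag{9}$$
The fiber is $S^h$, so $\varpi_*$ is an isomorphism in degrees below $h$.

**Step 3: the value on $Z$ determines further values.** The inclusion $Z\to X$ is homotopic to (7) with $i=j=4$. Therefore
$$\langle\hat\omega/[A],[A]\rangle=1 .$$
The Euler class of $\xi$ modulo two is $\bar w_{h+1-m}=0$. By the Gysin sequence, $[A]$ is homologous in $D(\xi)$ to a cycle in $\partial D(\xi)\subset E$. Hence $\hat\omega/[A]$ is nonzero on $E$, and it equals $\lambda$ there.

For every $\theta\in H^*(E\times A)$, we have
$$\mathrm{Sq}(\theta/[A])=(\mathrm{Sq}(\theta)\,\bar w)/[A].$$
For a cross product, this follows from the Cartan formula and (T2). The general case follows from the Künneth theorem. Taking $\theta=\hat\omega$ and using (8), we obtain $\hat\omega/(\bar w_r\cap[A])=\mathrm{Sq}^r\lambda$ on $E$. By Lemma 5(2), the following identities hold on $E$, and hence on $P_1,P_2,P_3$:
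$$\hat\omega/[A]=\lambda,\qquad\hat\omega/[Q_3]=\mathrm{Sq}^m\lambda,\qquad\hat\omega/[\Phi]=\mathrm{Sq}^b\lambda. \tag{10}$$
They apply to each of $\omega_1,\omega_2,\omega_3$.

**Step 4: evaluation on $W$.** The map $\pi_i$ is homotopic in $X$ to $(p_i,e_{i+1}(p_{i+1},y_{i+1}))$. Indeed, shrink the disc coordinate of $x_i$ to zero, and then shrink that of $x_{i+1}$ to length one. After this homotopy, the three factors depend on three different sphere variables. The number to be computed is therefore
$$\big\langle\hat\omega_1\cup\hat\omega_2\cup\hat\omega_3,\ [P_1\times P_2\times P_3\times P_4]\big\rangle,$$
where $\hat\omega_i$ is pulled back from $P_i\times P_{i+1}$. Eliminating the variables from right to left, we find that it equals $\langle\hat\omega_1/z_2,[P_1]\rangle$, where
$$z_3=(\hat\omega_3/[A])\cap[P_3],\qquad z_2=(\hat\omega_2/z_3)\cap[P_2].$$

By (10), $z_3=\lambda\cap[P_3]$. By (9), it projects to $[Q_3]$. Its degree is $h-m<h$, so it is the class of the section $2\phi_0(Q_3)$. The cylinder $\Gamma_3\subset f^{-1}(0)$ joins this section to $Q_3\subset A$. Hence (∗) and (10) give
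$$\hat\omega_2/z_3=\mathrm{Sq}^m\lambda\qquad\text{on }P_2 .$$

By (9) and Lemma 5(2), $z_2$ now projects to $\bar w_m\cap[Q_2]=[\Phi]$. Its degree is $h-b<h$, so it is the class of the section $3\phi_0(\Phi)$. The cylinder $\Gamma_2\subset f^{-1}(0)$ joins this section to $\Phi\subset A$. Hence (∗) and (10) give
$$\hat\omega_1/z_2=\mathrm{Sq}^b\lambda\qquad\text{on }P_1 .$$

Finally, (9) and Lemma 5(2) give
$$\langle\hat\omega_1/z_2,[P_1]\rangle=\langle\mathrm{Sq}^b\lambda,[P_1]\rangle=\langle\bar w_b,[Q_1]\rangle=1 .$$
This proves the lemma. ∎
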